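# The Price of a Covariance Shift in Ito Chains: Entropy and Hausdorff Dimension of the Last Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

An Ito chain is an Euler-type recursion whose drift and diffusion coefficient may both be inexact. Girsanov's theorem gives the cost of an error in the drift. We ask what an error in the diffusion coefficient costs when only the last iterate is observed, and show that it is paid for in Hausdorff dimension. In continuous time, the local codimension of a law equals the least mean-square shift, averaged in logarithmic time, that produces it. For a chain of $n$ steps with non-Gaussian, state-dependent noise, a shift of relative size $\kappa$ costs at most $\frac12\kappa^2\log n+\mathcal O(1)$ in relative entropy after one smoothing step, and the constant $\frac12$ is optimal. We deduce that a martingale in $\mathbb R^d$ whose volatility varies by a factor $K$ has marginals of dimension at least $4dK/(K+1)^2$. The largest possible loss of dimension has order $d(K-1)^2$ as $K\to1$. For fixed $d$, the least possible dimension has order $(\log K)/K$ as $K\to\infty$.

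## 1 Introduction

Many algorithms for sampling, optimization and boosting are studied through a limiting diffusion. Ustimenko and Beznosikov (2024) describe them all by the Ito chain

$$X_{k+1}=X_k+\eta\big(b(X_k)+\delta_k\big)+\sqrt{\eta^{1+\gamma}}\big(\sigma(X_k)+\Delta_k\big)\epsilon_k(X_k),\tag{1}$$

and bound its $\mathcal W_2$-distance to the diffusion

$$dZ_t=b(Z_t)\,dt+\sqrt{\eta^\gamma}\,\sigma(Z_t)\,dW_t.\tag{2}$$

Their main tools are a feedback drift, called window coupling, and a one-time Girsanov formula for adapted errors in the drift. The *covariance shift* $\Delta_k$ has to be coupled away before the formula is applied, because different diffusion coefficients give singular laws on path space. Yet the formula concerns a single time. This suggests our question: **how much can an adapted covariance shift change the law at one time?**

Take $b=0$, $\sigma=I$, Gaussian noise, $n$ steps and a small shift of size $\kappa$. The whole trajectory has relative entropy of order $\kappa^2n$. If the shift is deterministic, the last iterate has relative entropy $\mathcal O(\kappa^2)$. An adapted shift can do more, since in continuous time it can make the terminal law singular (Fabes and Kenig, 1981). We determine how singular.

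### 1.1 Our Contribution and Related Works

Let $D_d(K)$ be the infimum of $\dim_HE$ over Borel sets $E\subset\mathbb R^d$ such that

$$\mathbb P\Big(\int_0^1\Sigma_t\,dW_t\in E\Big)>0\quad\text{for some adapted symmetric }\Sigma\text{ with }K^{-1}I\le\Sigma_t\le I.$$

These laws include the transition probabilities of driftless diffusions with measurable, time-dependent, uniformly elliptic coefficients. Table 1 summarizes the comparison with the results known to us.

*Table 1: Earlier and new bounds.*

| Quantity | Earlier work | This paper |
|---|---|---|
| Lower bound on $D_d(K)$ | small-ball exponent, at most $1+(d-1)/K^2$ | $4dK/(K+1)^2$ |
| $d-D_d(K)$ as $K\to1$ | singular laws exist | $\asymp d(K-1)^2$ |
| $D_d(K)$ as $K\to\infty$, $d$ fixed | positive | $\asymp(\log K)/K$ |
| Last-iterate entropy, $\sigma=I$ | $\mathcal O(\kappa^2\log n)$ | $\frac12\kappa^2\log n+\mathcal O(1)$, optimal |

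• **An exact formula.** Theorem 1 identifies local codimension with the least covariance shift, path by path.

*The coupling.* Steering one process onto another at a prescribed time is due to Arnaudon, Thalmaier and Wang (2006). The steering drift we use appears in Eldan, Mikulincer and Zhai (2020, Lemma 2). Its optimality for the Föllmer process is the entropy formula of Eldan and Mikulincer (2020). Those results concern expectations and laws of finite entropy. We find the almost sure growth rate of the cost for singular laws. An averaged relation between dimension and Gaussian estimation error is due to Wu and Verdú (2011).

• **Sharp orders under uniform ellipticity.** Theorem 4 gives the first three rows of Table 1.

*Small balls.* The earlier bounds come from estimates of the form $\mu(B(x,r))\le Cr^\alpha$. The best $\alpha$ is determined by a self-similar solution of Pucci's equation and lies in $[d/K^2,\,1+(d-1)/K^2]$ (Armstrong and Trokhimtchouk, 2010; Armstrong and Zeitouni, 2016). In high dimension this gives about $d/K^2$, whereas the truth is $d/K$ up to a logarithm.

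*An analogy.* Our lower bound is $d(1-q^2)$ with $q=(K-1)/(K+1)$. The same expression governs quasisymmetric compression on the line (Prause and Smirnov, 2011), where the proof uses complex analysis.

• **The optimal entropy bound for Ito chains.** Altschuler and Chewi (2024, Theorem 1.2) bound the last-iterate entropy between Markov kernels, with a factor $\log n$ on the squared strong error and an unspecified constant. Theorem 2 gives the optimal constant. It allows history-dependent shifts, and non-Gaussian noise contributes no logarithm. Theorem 3 gives the matching lower bound, using a time-dependent shift.

## 2 Problem Setup and Assumptions

The horizon is $1$, and $s=1-t$ always denotes the remaining time. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm. Constants $c,C>0$ are absolute unless stated otherwise. Divergences between random vectors refer to their laws.

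In (1) and (2) we take $\eta=1/n$ with $n\ge2$, $\gamma\in[0,1]$ and $X_0=Z_0=x_0$.

**Assumption 1 (chains).** The errors $\delta_k,\Delta_k$ are $\mathcal F_k$-measurable. The random functions $\epsilon_k$ are identically distributed, and $\epsilon_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. There are $M,\sigma_0>0$ and $\kappa,\rho,\chi\in[0,M]$ such that:

• $b$ and $\sigma$ are $M$-Lipschitz, $\sigma$ is symmetric, and $\sigma_0I\le\sigma\le MI$;

• $\epsilon_k(x)$ has mean zero and covariance $I$, and for all $x,y$ and $S\ge1$,
$$\|\sigma(x)\epsilon_k(x)-\sigma(y)\epsilon_k(y)\|_2\le M|x-y|,\qquad\mathcal W_2\Big(\sum_{k<S}\epsilon_k(x),\,\mathcal N(0,SI)\Big)\le\chi;$$

• $\mathbb E|\delta_k|^2\le\eta^\gamma\rho^2$ and $\mathbb E\|\Delta_k\|^2\le\kappa^2$.

This is the setting of Ustimenko and Beznosikov, with the errors measured in mean square. Gaussian noise has $\chi=0$. Bounded fourth moments give $\chi<\infty$ (Bonis, 2020).

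**Assumption 2 (continuous time).** The process is $X(t)=x_0+\int_0^ta_v\,dv+\int_0^t\Sigma_v\,dW_v$, where $a_t\in\mathbb R^d$ and $\Sigma_t\in\mathbb R^{d\times d}$ are progressively measurable, $\int_0^1|a_t|^2dt<\infty$ a.s., and $\sup_{t<1}\mathbb E\|\Sigma_t\|^4<\infty$.

Let $\mu$ be the law of $X(1)$. Its lower local dimension at $x$ is
$$\underline{\dim}\,\mu(x)=\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}.$$
We measure the shift relative to an invertible matrix $\bar\sigma$ by the random variable
$$\mathcal K(\bar\sigma)=\limsup_{t\to1}\frac1{\log(1/s)}\int_0^t\frac{\|\bar\sigma^{-1}\Sigma_v-I\|^2}{1-v}\,dv .$$

## 3 Main Results

All proofs are in Appendix B.

### 3.1 Window Coupling with Exploding Gain

Write $\Delta_t=\Sigma_t-I$. Window coupling pulls a process $Y$ with the exact diffusion coefficient towards $X$ by a drift $L(X-Y)$. For constant $L$, a gap remains at time $1$. The gain $L=1/s$ closes it and gives
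$$u_t=\int_0^t\frac{\Delta_v}{1-v}\,dW_v,\qquad Y_t=X(t)-su_t,\qquad dY_t=(u_t+a_t)\,dt+dW_t.\tag{3}$$
The energy of $u$ may be infinite, but we can compute its growth.

**Lemma 1.** *Let Assumption 2 hold, and put $t_j=1-e^{-j}$ and $r_j=je^{-j/2}$. Almost surely, $|X(1)-Y_{t_j}|\le r_j$ for all large $j$, and*
$$\int_0^{t_j}u_t\cdot dW_t=o(j),\qquad\int_0^{t_j}|u_t|^2dt=\int_0^{t_j}\|\Delta_t\|^2\,\frac{dt}s+o(j).$$

### 3.2 Dimension Formula

Stopping the change of measure at $t_j$ compares $\mu$ with Lebesgue measure at resolution $r_j$. Both the energy and $\log(1/r_j)$ grow linearly in $j$, so their ratio controls the dimension.

**Theorem 1.** *(a) Under Assumption 2, almost surely,*
$$d-\underline{\dim}\,\mu(X(1))\le\inf_{\bar\sigma}\mathcal K(\bar\sigma).$$
*(b) Every compactly supported probability measure $\mu$ on $\mathbb R^d$ is the terminal law of a martingale that satisfies Assumption 2 and for which, almost surely,*
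$$d-\underline{\dim}\,\mu(X(1))=\mathcal K(I).$$

The infimum in (a) is taken path by path. If $\Sigma_t=\sigma(X(t))+\Delta_t$ with continuous $\sigma\ge\sigma_0I$, we may therefore take $\bar\sigma=\sigma(X(1))$. A shift with $\|\Delta_t\|\le\kappa$ then removes at most $\kappa^2/\sigma_0^2$ dimensions.

### 3.3 Entropy Bound for Ito Chains

The law of $X_n$ may be discrete, so an entropy bound requires some smoothing. Let $\widehat X_n$ be obtained by running (2) for time $\eta$ from $X_{n-1}$. Only the last step is changed.

To handle non-Gaussian noise, we let the windows shrink. When $m$ steps remain, the next window has $\lfloor\sqrt m\rfloor$ steps. The central limit errors are then summable over scales, and only the shift accumulates.

**Theorem 2.** *Under Assumption 1,*
$$D_{\rm KL}(\widehat X_n\|Z_1)\le\frac{\kappa^2}{2\sigma_0^2}\log n+C\big(\kappa^2+\rho^2+\chi^2+\sqrt\eta\big),$$
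*where $C$ depends only on $d,M,\sigma_0,|x_0|$ and $|b(0)|$.*

### 3.4 Oscillating Shifts

To approach these bounds, a shift must oscillate in space at scale $\sqrt s$. We build one from lacunary series, as in the classical construction of Riesz products (Zygmund, 1959). Number the coordinates $0,\dots,d-1$, and for $l\ge0$ put $\omega_l=3^{l/d}$ and $c_l(x)=\cos(\omega_lx_{l\bmod d})$. Define
$$U_J(t,x)=\sum_{l<dJ}e^{-s\omega_l^2/2}c_l(x),\qquad H=s\nabla^2U_\infty,\qquad\Delta^*=\frac{\kappa H}{\sqrt{1+\|H\|^2}}.$$
Thus $\|\Delta^*\|\le\kappa$ everywhere.

Take $x_0=0$, $b=0$, $\sigma=I$, $\gamma=0$, $\delta_k=0$ and standard Gaussian noise. Let $X(t)$ solve $dX=(I+\Delta^*(t,X))\,dW$. Let the chain have $\Delta_k=\Delta^*(k\eta,X_k)$ for $k\le n-2$ and $\Delta_{n-1}=0$, so that $\widehat X_n$ and $X_n$ have the same law.

**Theorem 3.** *(a) Fix $\kappa>0$ and $\theta\in(0,1)$. For all large $d$, the vector $X(1)$ lies almost surely in a set of Hausdorff dimension at most $d-(1-\theta)\kappa^2$, and*
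$$\liminf_{n\to\infty}\frac{D_{\rm KL}(X_n\|Z_1)}{\log n}\ge(1-\theta)\frac{\kappa^2}2.$$
*(b) There are absolute constants $\kappa_0\in(0,1)$ and $n_0$ such that, for $d=1$, $0<\kappa\le\kappa_0$ and $n\ge n_0$,*
$$D_{\rm KL}(X_n\|Z_1)\ge c\kappa^2\log n,\qquad{\rm TV}(X_n,Z_1)\ge1-\frac C{\kappa^2\log n}.$$
*Moreover, a vector of $d'$ independent copies of $X(1)$ lies almost surely in a set of dimension at most $d'(1-c\kappa^2)$.*

For Gaussian noise and exact drift, the critical size of the shift is therefore $(\log n)^{-1/2}$. The total variation distance between $\widehat X_n$ and $Z_1$ tends to $0$ if $\kappa^2\log n\to0$. It can tend to $1$ if $\kappa^2\log n\to\infty$.

### 3.5 Large Shifts

For large $K$ we slow the process down near its targets, a mechanism used for a single target by Gurel-Gurevich, Peres and Zeitouni (2014). At each dyadic scale the process escapes with probability about $1/K$. Recording the scales at which it escapes takes entropy about $(\log K)/K$ per scale.

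**Lemma 2.** *For all $d$ and $K\ge1$, we have $D_d(K)\le Cd\,\log(2K)/K$.*

The escapes cannot be avoided. The proof of the next lemma ends with a form of the local entropy averages of Hochman and Shmerkin (2012).

**Lemma 3.** *Let $X$ be a real Ito martingale started at $0$ with volatility in $[1/K,1]$. Then $\underline{\dim}\,\mu(X(1))\ge c(\log K)/K$ almost surely.*

### 3.6 Final Result

**Theorem 4.** *For all $d\ge1$ and $K\ge1$, with $q=(K-1)/(K+1)$,*
$$\max\Big\{d(1-q^2),\ c\,\frac{\log K}K\Big\}\ \le\ D_d(K)\ \le\ d\,\min\Big\{1-cq^2,\ C\,\frac{\log(2K)}K\Big\}.$$

*Remark.* Armstrong and Zeitouni state that their small-ball exponent behaves like $\lambda^{1/4}$ for small ellipticity $\lambda$, up to sub-algebraic factors. Read with $\lambda=K^{-2}$, this conflicts with Lemma 2, because the small-ball exponent cannot exceed $D_d(K)$. Our proofs do not use that statement.

## 4 Conclusion

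At a fixed time, a covariance shift costs dimension, and the cost is its mean square in logarithmic time. A chain resolves $\frac12\log n$ logarithmic scales, which explains the entropy $\frac12\kappa^2\log n$. Under uniform ellipticity we found the order of the extremal dimension in both limiting regimes. We have not found the exact value of $D_d(K)$. When $d$ grows with $K$, our two bounds can differ by a factor $\log K$.

## A Preliminaries

**Statement 1 (Girsanov).** *(a) Let $dY=w\,dt+dW$ and $Y_0=x_0$, with $w$ adapted and $\int_0^t|w|^2<\infty$ a.s. Put $\Lambda_t=\exp(-\int_0^tw\cdot dW-\frac12\int_0^t|w|^2)$. Then $\mathbb E[\Lambda_tf(Y_t)]\le\mathbb Ef(x_0+W_t)$ for Borel $f\ge0$.*

*(b) Let $b,\sigma$ be as in Assumption 1 and $\varepsilon=\eta^{\gamma/2}$. If $dY=(b(Y)+\varepsilon u)\,dt+\varepsilon\sigma(Y)\,dW$ with $Y_0=x_0$ and $u$ adapted, then*
$$D_{\rm KL}(Y_1\|Z_1)\le\frac1{2\sigma_0^2}\,\mathbb E\int_0^1|u_t|^2dt.$$

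For both parts, switch the extra drift off when its energy reaches $N$, apply Girsanov's theorem, and let $N\to\infty$. Part (a) uses Fatou's lemma. Part (b) uses data processing and lower semicontinuity; compare Lehec (2013).

**Statement 2 (Föllmer process; Lehec, 2013; Eldan and Mikulincer, 2020).** *Let $\xi\sim\mu$ be bounded and centered, and let $Y_t$ be $t\xi$ plus an independent standard Brownian bridge. Work in the filtration of $Y$. With $\phi_s$ the density of $\mathcal N(0,sI)$, put*
$$f_t(y)=\int\frac{\phi_s(x-y)}{\phi_1(x)}\,\mu(dx),\qquad X(t)=\mathbb E[\xi\mid\mathcal F_t],\qquad\Gamma_t=\frac{{\rm Cov}(\xi\mid\mathcal F_t)}s.$$
*There is a Brownian motion $W$ such that $dX=\Gamma\,dW$, the identities (3) hold with $\Delta=\Gamma-I$ and $a=0$, and for $t<1$,*
$$\log f_t(Y_t)=\int_0^tu\cdot dW+\frac12\int_0^t|u|^2.$$

No density for $\mu$ is needed. For $t<1$, the process $Y$ is the Doob transform of Brownian motion by the smooth positive function $f$. The identities follow from Itô's formula with $u_t=\nabla\log f_t(Y_t)$.

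**Statement 3 (see Falconer, 1997).** *(a) If $\underline{\dim}\,\mu\ge D$ holds $\mu$-a.e., then $\mu$ gives no mass to Borel sets of dimension less than $D$.*

*(b) Let $R>1$ and $D\ge0$. If, in each bounded region, $E_J$ is covered by $\mathcal O(R^{JD})$ cubes of side $R^{-J}$, then $\dim_H(\limsup E_J)\le D$. Also, $\mu(\limsup E_J)\ge\limsup\mu(E_J)$.*

## B Missing Proofs

### B.1 Proof of Lemma 1

Here $C$ may depend on the process. The Burkholder and Minkowski inequalities give
$$\|\sqrt s\,u_t\|_4\le C,\qquad\Big\|s^{-1/2}\int_t^1\Sigma\,dW\Big\|_4\le C.$$
By Borel–Cantelli, at $t=t_j$ both vectors eventually have length at most $j^{1/3}$. We also have $|\int_t^1a|=o(\sqrt s)$ and
$$X(1)-Y_t=su_t+\int_t^1\Sigma\,dW+\int_t^1a.$$
This proves the first claim.

Itô's formula gives
$$s|u_t|^2+\int_0^t|u_v|^2dv=\int_0^t\frac{\|\Delta_v\|^2}{1-v}\,dv+2\int_0^tu_v\cdot\Delta_v\,dW_v.$$
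The martingales $\int u\cdot\Delta\,dW$ and $\int u\cdot dW$ have second moments at most $Cj$ at time $t_j$. By Doob's inequality, each exceeds $2^{2m/3}$ in absolute value before $t_{2^m}$ with probability at most $C2^{-m/3}$. Hence both are $o(j)$ at $t_j$ almost surely. So is $e^{-j}|u_{t_j}|^2$, by the first paragraph. ∎

### B.2 Proof of Theorem 1

**(a)** First take $\bar\sigma=I$. Apply Statement 1(a) at $t_j$, with $w=u+a$ and $f(y)=\mu(B(y,2r_j))$. The density of $W_{t_j}$ is bounded uniformly in $j\ge1$, and $\int f\,dy=C_dr_j^d$. Hence $\mathbb E[\Lambda_{t_j}f(Y_{t_j})]\le C_dr_j^d$. By Borel–Cantelli and Lemma 1, for all large $j$,
$$\mu(B(X(1),r_j))\le f(Y_{t_j})\le j^2r_j^d\,\Lambda_{t_j}^{-1}.$$

The integrals $\int a\cdot dW$ and $\int|a|^2$ stay bounded almost surely. On $\{\mathcal K(I)<\infty\}$, Lemma 1 therefore gives
$$-\log\Lambda_{t_j}\le\tfrac j2\big(\mathcal K(I)+o(1)\big).$$
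Since $\log r_j\sim-j/2$, we get $\underline{\dim}\,\mu(X(1))\ge d-\mathcal K(I)$.

Invertible linear maps preserve local dimension. Applying the above to $\bar\sigma^{-1}X$ proves the bound for all rational invertible $\bar\sigma$ simultaneously. For another invertible matrix $\bar\sigma'$, put $P=\bar\sigma'^{-1}\bar\sigma$. Minkowski's inequality gives
$$\mathcal K(\bar\sigma')^{1/2}\le\|P\|_{\rm op}\,\mathcal K(\bar\sigma)^{1/2}+\|P-I\|.$$
So the infimum over rational matrices equals the full infimum.

**(b)** Center $\mu$ and use Statement 2, so that $X(1)=\xi$. For $t\le1/2$, the matrix $\Gamma_t$ is bounded. For $t\ge1/2$,
$$\|\Gamma_t\|\le{\rm Tr}\,\Gamma_t\le s^{-1}\,\mathbb E\big[|\xi-Y_t/t|^2\mid\mathcal F_t\big],$$
and $\xi-Y_t/t\sim\mathcal N(0,(s/t)I)$. Thus Assumption 2 holds.

Eventually $|\xi-Y_{t_j}|\le r_j$. Splitting the integral that defines $f$ at distance $2r_j$ from $\xi$ gives
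$$f_{t_j}(Y_{t_j})\le C_\mu\,e^{dj/2}\big(\mu(B(\xi,2r_j))+e^{-j^2/2}\big).$$
On the other hand, Statement 2 and Lemma 1 give
$$\log f_{t_j}(Y_{t_j})=\frac12\int_0^{t_j}\|\Gamma_t-I\|^2\,\frac{dt}s+o(j).$$
Divide by $j/2$. The integral is increasing, so the upper limit along $t_j$ equals $\mathcal K(I)$. We obtain $\mathcal K(I)\le d-\underline{\dim}\,\mu(\xi)$. Part (a) gives the reverse inequality. ∎

### B.3 Proof of Theorem 2

Here $C$ has the dependence stated in the theorem. Put $\varepsilon=\eta^{\gamma/2}\ge\sqrt\eta$ and $\mathcal E=\kappa^2+\rho^2+\chi^2+\sqrt\eta$. The discrete Gronwall inequality gives $\max_{k\le n}\|X_k\|_2\le C$.

**Step 1: windows.** Set $m_0=n$, $S_j=\lfloor\sqrt{m_j}\rfloor$ and $m_{j+1}=m_j-S_j$, until $m_J=1$. Then $m_{j+1}\ge m_j/2$. Write
$$k_j=n-m_j,\qquad t_j=k_j\eta,\qquad s_j=m_j\eta,\qquad h_j=S_j\eta.$$
Below, $\sum_k$ runs over $k_j\le k<k_{j+1}$.

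We construct $W$ window by window, using independent extra randomness. Let $\mathcal G_j$ be generated by $\mathcal F_{k_j}$ and the extra randomness of the earlier windows. Conditionally on $\mathcal G_j$, take a measurably chosen optimal coupling for which $W_{t_{j+1}}-W_{t_j}\sim\mathcal N(0,h_jI)$ and
$$\zeta_j=\sqrt\eta\sum_k\epsilon_k(X_{k_j})-(W_{t_{j+1}}-W_{t_j})\quad\text{satisfies}\quad\mathbb E[|\zeta_j|^2\mid\mathcal G_j]\le\eta\chi^2.$$
Fill in the window with an independent Brownian bridge. Then $W$ is a Brownian motion for the filtration equal to $\mathcal G_j\vee\sigma(W_v:v\le t)$ on $[t_j,t_{j+1})$.

Start at $Y_0=x_0$, and on window $j$ solve
$$dY_t=(b(Y_t)+\varepsilon u_j)\,dt+\varepsilon\sigma(Y_t)\,dW_t,\qquad u_j=\frac{X_{k_j}-Y_{t_j}}{\varepsilon s_j}.$$
Let $y_j=\|u_j\|_2$. For $t$ in this window and $k=\lfloor t/\eta\rfloor$,
$$\|X_k-X_{k_j}\|_2\le C\sqrt{h_j},\qquad\|X_k-Y_t\|_2\le C\varepsilon\big(s_jy_j+\sqrt{h_j}\big).\tag{4}$$
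For the second bound, subtract the equations and apply Gronwall's inequality. The noises and the errors $\delta_k$ contribute at most $C\varepsilon\sqrt{h_j}$. The incomplete drift step contributes $C\eta\le C\varepsilon\sqrt{h_j}$.

**Step 2: recursion.** Subtracting over a full window gives
$$u_{j+1}=u_j+\frac{A_j+N_j}{s_{j+1}},$$
where
$$\varepsilon A_j=\eta\sum_k(b(X_k)+\delta_k)-\int_{t_j}^{t_{j+1}}b(Y_t)\,dt$$
and
$$\begin{aligned}N_j={}&\sqrt\eta\sum_k\Delta_k\epsilon_k(X_k)+\sqrt\eta\sum_k\big[(\sigma\epsilon_k)(X_k)-(\sigma\epsilon_k)(X_{k_j})\big]\\&+\sigma(X_{k_j})\zeta_j+\int_{t_j}^{t_{j+1}}\big(\sigma(X_{k_j})-\sigma(Y_t)\big)\,dW_t.\end{aligned}$$
We have $\mathbb E[N_j\mid\mathcal G_j]=0$, and each of the two sums in $N_j$ consists of martingale differences. With $e_j=\sqrt{h_j}+\chi/\sqrt{S_j}$, the bounds (4) give
$$\|A_j\|_2\le Ch_j\big(s_jy_j+\sqrt{h_j}+\rho\big),\qquad\|A_j\|_2+\|N_j\|_2\le\sqrt{h_j}\,\big(\kappa+Ce_j+Cs_jy_j\big).$$

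Now expand $y_{j+1}^2$. The cross term between $u_j$ and $N_j$ vanishes. Bound the other terms linear in $y_j$ using $yz/s\le y^2s^{-1/2}+z^2s^{-3/2}$. This yields
$$y_{j+1}^2\le\big(1+Ch_js_j^{-1/2}\big)y_j^2+\frac{h_j\,g_j}{s_{j+1}^2},\qquad g_j=\kappa^2+C(\kappa e_j+e_j^2)+C\sqrt{s_j}\,(\kappa^2+\rho^2).$$
Since $\sum_{l>j}h_ls_l^{-1/2}\le2\sqrt{s_j}$, the product of the later growth factors is at most $1+C\sqrt{s_j}$. It can be absorbed by enlarging $C$ in $g_j$. As $y_0=0$, we obtain
$$y_l^2\le\sum_{j<l}\frac{h_jg_j}{s_{j+1}^2}.$$

**Step 3: summation.** Exchanging the order of summation gives
$$\sum_{l<J}h_ly_l^2\le\sum_{j<J}\frac{S_j}{m_{j+1}}\,g_j,\qquad\eta y_J^2\le\sum_{j<J}\frac{S_j}{m_{j+1}^2}\,g_j.$$
For each fixed real $p$, the sum $\sum_jS_jm_j^p$ is at most a constant times $\sum_{m\le n}m^p$. Together with $x\le\log(1+x)+x^2$, this gives $\sum_jS_j/m_{j+1}\le\log n+C$.

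Also $e_j\le C(\sqrt\eta\,m_j^{1/4}+\chi m_j^{-1/4})$. With weights $S_j/m_{j+1}$, the sums of $e_j$, $e_j^2$ and $\sqrt{s_j}$ are therefore at most $C(\eta^{1/4}+\chi)$, $C(\sqrt\eta+\chi^2)$ and $C$, respectively. Finally, $g_j\le C\mathcal E$. Hence
$$\sum_{l<J}h_ly_l^2\le\kappa^2\log n+C\mathcal E,\qquad\eta y_J^2\le C\mathcal E.\tag{5}$$

**Step 4: the last step.** On $[1-\eta,1]$, let $\widehat X(t)$ solve (2) from $X_{n-1}$, driven by fresh increments of $W$. Continue $Y$ with the control $u_t=(\widehat X(t)-Y_t)/(\varepsilon s)$. Then
$$du_t=\frac{b(\widehat X)-b(Y)}{\varepsilon s}\,dt+\frac{\sigma(\widehat X)-\sigma(Y)}s\,dW_t.$$
Both coefficients are bounded by $M|u_t|$, so $\mathbb E|u_t|^2\le Cy_J^2$. Thus $Y_1=\widehat X_n$, and this step has energy at most $C\eta y_J^2$. Statement 1(b) and (5) finish the proof. ∎

### B.4 Proof of Theorem 3

We treat the diffusion and the chain together, as $X(t)=\int_0^t(I+\Delta_v)\,dW_v$. For the chain, $\Delta_t=\Delta_{\lfloor t/\eta\rfloor}$ and $J=\lfloor\log_9n\rfloor$. For the diffusion, $J\ge1$ is arbitrary. Put
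$$f_J=U_J(1,\cdot),\qquad\tau_J=J\log9,\qquad\Theta=\frac d{4\log3}.$$
Constants $C'$ may depend on $d$, on an upper bound for $\kappa$, and on the number $A$ chosen below. In case (b) they are absolute.

Let $\psi(v)=ve^{-v/2}$ and $v_l=s\omega_l^2$. The matrix $H$ is diagonal, with $H_{ii}=-\sum_{l\equiv i}\psi(v_l)c_l$. Along one coordinate the numbers $v_l$ grow by a factor $9$, so
$$|H_{ii}|\le C,\qquad|\partial_tH_{ii}|\le C/s,\qquad\|H(t,x)-H(t,y)\|\le C|x-y|/\sqrt s.\tag{6}$$

**Step 1: Itô's formula.** The function $U_J$ solves the backward heat equation. With $H_J=s\nabla^2U_J$,
$$f_J(X(1))=\mathbb Ef_J(W_1)+\int_0^1\nabla U_J\cdot dX+\int_0^1{\rm Tr}\big[H_J(\Delta_t+\tfrac12\Delta_t^2)\big]\frac{dt}s.$$
Here $\mathbb Ef_J(W_1)=U_J(0,0)\ge0$. Since $|\nabla U_J|\le C'\min(s^{-1/2},3^J)$, the martingale has quadratic variation at most $C'J$.

We have $\|H_J\|\le C's9^J$ for $s<9^{-J}$, and $\|H-H_J\|\le C'/(s9^J)$ otherwise. For the chain, (6) gives $\mathbb E\|\Delta_t-\Delta^*(t,X(t))\|\le C'\kappa\sqrt{\eta/s}$ when $s>\eta$. Up to an error of $L^1$ norm at most $C'\kappa$, the last integral therefore equals
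$$\kappa\int_{s\ge9^{-J}}\Phi_t\,\frac{dt}s,\qquad\Phi_t=g(\|H\|)+\frac\kappa2\,\frac{{\rm Tr}\,H^3}{1+\|H\|^2},\qquad g(z)=\frac{z^2}{\sqrt{1+z^2}},$$
with $H$ evaluated at $(t,X(t))$. The second term of $\Phi_t$ is bounded by $C\kappa$.

**Step 2: the conditional mean of $\Phi_t$.** Fix $A\ge1$, suppose $s\le1/(A+1)$, and put $t'=t-As$. Given $\mathcal F_{t'}$, the vector $X(t)$ is within $\kappa\sqrt{As}$ in $L^2$ of $X(t')+W_t-W_{t'}$. Let $\widetilde H$ be the value of $H(t,\cdot)$ at the latter point, and write $\mathbb E'$ for expectation given $\mathcal F_{t'}$. Since $g$ is $2$-Lipschitz, (6) gives
$$\mathbb E'\Phi_t\ge\mathbb E'g(\|\widetilde H\|)-C\kappa\sqrt A.$$

For $l'\le l$ on the same coordinate, each nonzero frequency $\omega_l\pm\omega_{l'}$ is at least $\frac23\omega_l$. At the Gaussian point, $\mathbb E'c_lc_{l'}$ thus differs from $\frac12\mathbf 1_{l=l'}$ by at most $e^{-2Av_l/9}$. Summing gives
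$$\mathbb E'\|\widetilde H\|^2\ge\frac12\sum_l\psi(v_l)^2-\frac{Cd}A.$$

*Case (b).* Some $v_l$ lies in $[1,9)$, and $\widetilde H$ is bounded. Choosing $A$ large and then $\kappa_0$ small gives $\mathbb E'\Phi_t\ge m$ for an absolute $m>0$.

*Case (a).* The points $\log v_l$ have spacing $(2\log3)/d$, and $\int_0^\infty\psi(v)^2\,dv/v=1$. Comparing the sum with this integral gives $\mathbb E'\|\widetilde H\|^2\ge(1-C/A)\Theta-C$. The diagonal entries of $\widetilde H$ are bounded and conditionally independent, so $\|\widetilde H\|^2$ has conditional variance at most $Cd$. Also $g(z)\ge z-1$. For any $\theta'\in(0,1)$, taking $A$ large and then $d$ large gives $\mathbb E'\Phi_t\ge m:=(1-\theta')\sqrt\Theta$.

In both cases, the variables $\Phi_t-\mathbb E'\Phi_t$ are bounded and centered. Two of them are uncorrelated when their values of $\log s$ differ by more than $\log(A+1)$. Their integral against $dt/s$ therefore has variance at most $C'J$. Altogether,
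$$f_J(X(1))\ge\mathbb Ef_J(W_1)+m\kappa\tau_J+N-R,\qquad\mathbb EN=0,\quad\mathbb EN^2\le C'J,\quad\mathbb E|R|\le C'\kappa.\tag{7}$$

**Step 3: the level sets are small.** For $0\le\lambda\le1$,
$$e^{\lambda\cos z}\le1+\tfrac{\lambda^2}4+\lambda^3+\lambda\cos z+\tfrac{\lambda^2}4\cos2z.$$
A sum $\sum n_j3^j$ with integers $|n_j|\le2$ vanishes only if every $n_j$ is zero. So the average of $e^{\lambda f_J}$ over the period box $\prod_{i<d}[0,2\pi/\omega_i]$ is at most $(1+\lambda^2/4+\lambda^3)^{dJ}$. Note that $dJ=2\Theta\tau_J$.

Put $m'=(1-\theta')m$, taking $\theta'=1/2$ in case (b). Let $E_J=\{f_J\ge m'\kappa\tau_J\}$ and $\lambda=m'\kappa/\Theta$. By Markov's inequality, $E_J$ occupies at most a fraction $3^{-JQ}$ of the box, where
$$Q=\frac{m'^2\kappa^2}\Theta\,(1-4\lambda).$$
In case (a), $\lambda\to0$ as $d\to\infty$, so we can arrange $Q\ge(1-\theta)\kappa^2$. In case (b), $Q\ge c\kappa^2$ after decreasing $\kappa_0$.

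**Step 4: conclusions.** By (7), $\mathbb P(X(1)\in E_J)\to1$. The function $f_J$ is $C'3^J$-Lipschitz. Hence the grid cubes of side $3^{-J}$ that meet $E_J$ lie in $\{f_J\ge m'\kappa\tau_J-C'\}$. By Step 3, a bounded region contains $\mathcal O(3^{J(d-Q)})$ of them. Statement 3(b), applied to $E_J$ and to its Cartesian powers, proves both dimension claims.

The Gaussian density, periodized over the box, is bounded. So $\mathbb P(W_1\in E_J)\le C'3^{-JQ}$, and
$$D_{\rm KL}(X_n\|W_1)\ge\mathbb P(X_n\in E_J)\log\frac1{\mathbb P(W_1\in E_J)}-\log2\ge\Big(\frac Q2-o(1)\Big)\log n.$$
This completes (a).

For (b), the variable $f_J(W_1)-\mathbb Ef_J(W_1)$ is the terminal value of a martingale with quadratic variation at most $CJ$. It is therefore sub-Gaussian with variance proxy $CJ$. The Donsker–Varadhan inequality and (7) give, for $n\ge n_0$,
$$D_{\rm KL}(X_n\|W_1)\ge\frac{(m\kappa\tau_J-C\kappa)^2}{2CJ}\ge c\kappa^2\log n.$$
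Finally, consider the set $\{f_J\ge\mathbb Ef_J(W_1)+m\kappa\tau_J/2\}$. It contains $W_1$ with probability at most $C/(\kappa^2J)$. By (7), it contains $X_n$ with probability at least $1-C/(\kappa^2J)$. ∎

### B.5 Proof of Lemma 2

Since $D_d(K)\le d$, we may assume that $p=1/K$ is small. Let $\ell(x)={\rm dist}(x,\mathbb Z)$. Put $\sigma_*(x)=p$ when $\ell(x)\le p$, and $\sigma_*(x)=1$ otherwise. With $t_j=1-4^{-j}$, let $X(0)=0$ and
$$dX=\sigma_*(2^jX)\,dW\quad\text{on }[t_j,t_{j+1}).$$
A weak solution exists by time change. In the time variable $4^j(t-t_j)\in[0,3/4]$, the process $2^jX$ has generator $\mathcal A=\frac12\sigma_*^2\partial_x^2$.

Consider the periodic function
$$V=\ell(1-\ell)+\frac{(p-\ell)_+^2}{2p}.$$
It is $C^1$ and piecewise $C^2$. Where $\ell>p$, we have $\mathcal AV=-1$ and $V\le1/4$. Where $\ell<p$, we have $\mathcal AV\le p/2$ and $V\le p$. Hence
$$\mathcal AV\le-4V+5p,\qquad\mathcal AV\le-\sigma_*^2+p.\tag{8}$$
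Moreover, $V(2x)\le2V(x)+p$ and $\ell\le2V$.

Let $v_j=\mathbb EV(2^jX(t_j))$. The first inequality in (8) gives $v_{j+1}\le2e^{-3}v_j+4p$. As $v_0=p/2$, we get $v_j\le Cp$ for all $j$. The second inequality then gives $4^j\,\mathbb E|X(t_{j+1})-X(t_j)|^2\le Cp$. Summing over later blocks yields $4^j\,\mathbb E|X(1)-X(t_j)|^2\le Cp$. Consequently,
$$\mathbb P\big(\ell(2^jX(1))\ge1/4\big)\le C_1p.$$
If the binary digits $j+1$ and $j+2$ of the fractional part of $x$ differ, then $\ell(2^jx)\ge1/4$.

Now take $d$ independent copies of $X$. Let $E_N$ consist of the points whose coordinates have, in total, at most $2C_1pdN$ changes among their first $N$ binary digits. By Markov's inequality, $\mu(E_N)\ge1/2$. In each unit cube, $E_N$ is covered by at most
$$2^d\sum_{i\le2C_1pdN}\binom{dN}i\le2^d\Big(\frac e{2C_1p}\Big)^{2C_1pdN}$$
cubes of side $2^{-N}$. Statement 3(b) gives the claim. ∎

### B.6 Proof of Lemma 3

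Write ${\rm Ent}$ for Shannon entropy. We first show that every martingale as in the lemma satisfies
$$\mathcal H_N:={\rm Ent}\big(\lfloor2^NX(1)\rfloor\big)\ge N\beta-C_K,\qquad\beta=c\,\frac{\log K}K.\tag{9}$$

**Step 1: separated pairs create entropy.** Let $\xi,\xi'$ be independent with law $\nu$. Put
$$p_i(\nu)=\mathbb P\big(2^{-i}\le|\xi-\xi'|<2^{1-i}\big).$$
For $z\in\{0,1/3\}$ and $l\ge0$, let $Q_l^z(x)=\lfloor2^l(x+z)\rfloor$ and $h_l^z(\nu)={\rm Ent}(Q_{l+1}^z(\xi)\mid Q_l^z(\xi))$. Let $q_l^z$ be the probability that $\xi,\xi'$ have the same $Q_l^z$ but different $Q_{l+1}^z$.

Set $\varphi(x)=x\log(e/x)$ on $[0,1]$ and $\varphi=1$ beyond. This function is nondecreasing and subadditive. Suppose a cell $I$ of level $l$ has mass $w_I$ and splits in proportions $\pi_I,1-\pi_I$. Put $b_I=\pi_I(1-\pi_I)\le1/4$. Then $q_l^z=\sum_I2w_I^2b_I$, and the binary entropy of $\pi_I$ is at least $b_I\log(1/b_I)$. Since $w\log(1/w)$ is bounded on $[0,1]$,
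$$\varphi(q_l^z)\le\sum_I\varphi(2w_I^2b_I)\le C\sum_Iw_Ib_I\log(1/b_I)\le Ch_l^z(\nu).$$

The endpoints of the two grids of level $l$ are at least $2^{-l}/3$ apart. For $i\ge3$, a pair counted by $p_i$ therefore shares a cell of level $i-3$ in one of the grids. It is separated at level $i$ in both. Thus
$$\varphi(p_i(\nu))\le C\sum_z\sum_{l=i-3}^{i-1}h_l^z(\nu).$$

Let $\nu_j$ be the conditional law of $X(1)$ given $\mathcal F_{1-4^{-j}}$. Conditioning reduces entropy, so $\mathbb Eh_l^z(\nu_j)\le h_l^z(\mu)$. Also $\sum_{l<N}h_l^z(\mu)\le\mathcal H_N+\log2$. Hence, for every integer $m$,
$$\sum_{j\ge0:\ 3\le j+m\le N}\mathbb E\,\varphi\big(p_{j+m}(\nu_j)\big)\le C(\mathcal H_N+1).\tag{10}$$

**Step 2: pairs must separate.** Condition on $\mathcal F_{1-4^{-j}}$ and run two independent copies of the future, ending at $\xi$ and $\xi'$. By time change, $\zeta=2^j(\xi-\xi')$ has the form $B_T$, where $B$ is a Brownian motion and $T\in[2/K^2,2]$ is a stopping time. In particular,
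$$\mathbb E|\zeta|\ge\mathbb E|B_{2/K^2}|\ge1/K.$$

By Doob's inequality, $|B|$ reaches $1$ by time $T$ with probability at most $\mathbb E|\zeta|$. Put $B^*=1+\max_{r\le2}|B_r|$. The strong Markov property gives, for a large absolute constant $R$,
$$\mathbb E\big[|\zeta|;|\zeta|\ge R\big]\le\mathbb E|\zeta|\cdot\mathbb E[B^*;B^*\ge R]\le\tfrac12\mathbb E|\zeta|.$$
So the range $1/(4K)\le|\zeta|<R$ contributes at least $1/(4K)$ to $\mathbb E|\zeta|$. With $\mathcal M=\{m\in\mathbb Z:1/R<2^m<8K\}$, this implies
$$\sum_{m\in\mathcal M}2^{-m}p_{j+m}(\nu_j)\ge\frac1{8K}.$$

The sum $C_2=\sum_{2^m>1/R}2^{-m/2}$ is an absolute constant. Some $m\in\mathcal M$ must satisfy $p_{j+m}(\nu_j)\ge2^{m/2}/(8C_2K)$, and this threshold is at most $K^{-1/2}$. Therefore, almost surely,
$$\sum_{m\in\mathcal M}2^{-m/2}\varphi\big(p_{j+m}(\nu_j)\big)\ge\frac{\log K}{16C_2K}.$$
At least $N-C_K$ values of $j$ satisfy $3\le j+m\le N$ for all $m\in\mathcal M$. Summing over them and using (10) proves (9).

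**Step 3: from entropy to local dimension.** Fix $N$. Put $r_j=2^{-Nj}$, $\xi_j=X(1-r_j^2)$ and
$$w(z)=(1+|z|)^{-2},\qquad F_j(x)=\int w\big((x-y)/r_j\big)\,\mu(dy).$$
For every real $z$,
$$\sum_{i\in\mathbb Z}w(2^{-N}i)\,w(i-z)\le Cw(2^{-N}z).\tag{11}$$
Indeed, the terms with $|i|\ge|z|/2$ have $w(2^{-N}i)\le4w(2^{-N}z)$. The remaining terms sum to at most $Cw(z)\min(1+|z|,2^N)\le Cw(2^{-N}z)$.

Condition on $\mathcal F_{1-r_j^2}$, and let
$$L=\lfloor(\xi_{j+1}-\xi_j)/r_{j+1}\rfloor,\qquad L'=\lfloor(X(1)-\xi_j)/r_{j+1}\rfloor.$$
Applying (9) to the rescaled future gives ${\rm Ent}(L')\ge N\beta-C_K$. The integer variable $L-L'$ has first absolute moment at most $2$, so its entropy is bounded. Thus ${\rm Ent}(L)\ge N\beta-C_K$, after enlarging $C_K$.

By (11), the weights
$$\pi(i)=w(2^{-N}i)\,\frac{F_{j+1}(\xi_j+ir_{j+1})}{F_j(\xi_j)}$$
have sum at most $C$. Gibbs' inequality gives $\mathbb E\log\pi(L)\le-{\rm Ent}(L)+C$. We also have $F_{j+1}(\xi_{j+1})\le4F_{j+1}(\xi_j+Lr_{j+1})$ and $\mathbb E\log(1/w(2^{-N}L))\le C$. Hence
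$$\mathbb E\Big[\log\frac{F_{j+1}(\xi_{j+1})}{F_j(\xi_j)}\,\Big|\,\mathcal F_{1-r_j^2}\Big]\le-N\beta+C_K.$$

The logarithm is bounded in absolute value by $2N\log2+2\log(1+|\xi_{j+1}-\xi_j|/r_j)$. Its second moment is therefore bounded uniformly in $j$. The strong law for martingale differences gives
$$\limsup_j\tfrac1j\log F_j(\xi_j)\le-N\beta+C_K\quad\text{a.s.}$$
By Borel–Cantelli, $|X(1)-\xi_j|\le jr_j$ for all large $j$. Then $\mu(B(X(1),r_j))\le(j+2)^2F_j(\xi_j)$, and so
$$\underline{\dim}\,\mu(X(1))\ge\frac{N\beta-C_K}{N\log2}\quad\text{a.s.}$$
Letting $N\to\infty$ finishes the proof. ∎

### B.7 Proof of Theorem 4

Take $\bar\sigma=\frac12(1+K^{-1})I$. The eigenvalues of $\bar\sigma^{-1}\Sigma_t-I$ lie in $[-q,q]$, so $\mathcal K(\bar\sigma)\le dq^2$. Theorem 1(a) and Statement 3(a) give $D_d(K)\ge d(1-q^2)$.

The first coordinate of $X$ has volatility in $[1/K,1]$. The local dimension of $\mu$ at a point is at least that of its first marginal at the projected point. Lemma 3 therefore gives the second lower bound.

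For $K>1$, apply Theorem 3(b) with $\kappa=\kappa_0q$ and $d$ independent copies. The volatility has eigenvalues in $[1-q,1+q]$. After dividing the process by $1+q$, they lie in $[1/K,1]$. This gives $D_d(K)\le d(1-cq^2)$, which also holds trivially for $K=1$. The remaining upper bound is Lemma 2. ∎
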